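\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\gaic}{\mathrm{AIC}^{(\gamma)}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\let\hat\widehat
\let\tilde\widetilde

\title[When are AIC-type criteria consistent?]{A necessary and sufficient condition for the consistency of AIC-type criteria in the spiked Wigner model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that one observes
\[
X=\sum_{i=1}^k\lambda_iu_iu_i^\top+\sigma G,
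\]
with $G$ an $N\times N$ GOE matrix, and estimates $k$ by an AIC-type criterion with penalty $\gamma$ per parameter. We show that the probability of selecting a wrong model is governed by one number $D$, the depth of a well in an explicit function of one variable. For known $\sigma$, this probability is $\exp(-D+O(1+\sqrt D))$. The estimate is non-asymptotic and uniform in the spikes, and it allows $k$ to be proportional to $N$. For both known and unknown $\sigma$, the criterion is weakly consistent if and only if $D\to\infty$. We deduce the exact consistency region for bounded $k$, and the smallest vanishing extra penalty that guarantees strong consistency. We also find that AIC itself, which is inconsistent for bounded $k$, becomes consistent when there are many spikes. For known $\sigma$ and $k=o(N)$ spikes in a compact subset of $(\sigma,\infty)$, this happens exactly when $k\gg N^{1/3}$, also under non-Gaussian noise.
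\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
An information criterion charges a fixed price for each parameter of a model. The price is $2$ for AIC \cite{Aka} and logarithmic in the sample size for BIC \cite{Sch}. In fixed dimension the first price is too low for consistency, while the second is adequate. In high dimensions the right price is a question about the extreme eigenvalues of a random matrix.

This question has been studied mostly for the spiked covariance model. Bai, Choi and Fujikoshi \cite{BCF} proved that AIC is consistent there under a gap condition on the spikes. Modified penalties that weaken this condition appear in \cite{CMC,HZGZ}, and \cite{HZGZ} allows $o(n^{1/3})$ spikes for sample size $n$. See also \cite{CHP} for divergent spikes and \cite{DMW} for recent results on BIC and singular BIC.

For the spiked Wigner model, Mukherjee \cite{Muk} analysed the minimiser $\hat k_\gamma$ of
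\[
-2\,(\text{maximised log-likelihood})+\gamma\,(\text{number of parameters}).
\]
In that work the number $k$ of spikes is fixed, and the spikes are fixed numbers above the Baik--Ben Arous--P\'ech\'e (BBP) threshold $\sigma$. Its Theorem~1 gives strong consistency when $\gamma>2$ and the smallest spike exceeds a level $\lambda_\gamma>\sigma$. Its Theorem~2 gives weak consistency when $\gamma=2+\delta_N$ with $N^{-2/3}\ll\delta_N\ll1$. Growing $k$, strong consistency with $\delta_N\to0$, and non-asymptotic error bounds are listed there as open problems.

In this article we settle these three problems for GOE noise, and we replace the sufficient conditions by one that is also necessary. Theorem~\ref{thm:main} bounds $\bP(\hat k_\gamma\ne k)$ from both sides in terms of a deterministic quantity $D$. The spikes may be arbitrarily large or arbitrarily close to the BBP threshold, and their number may be of order $N$. Two phenomena appear that are invisible for fixed $k$. First, the outliers push the noise eigenvalues down, and this can make AIC consistent with no extra penalty. Second, the criteria for known and unknown $\sigma$ no longer behave alike.

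The main tool is a two-sided estimate for the probability that a given point fails to separate two consecutive eigenvalues of a deformed GOE matrix. Its constants are absolute. Earlier results treat particular regimes. Outliers of bounded rank deformations are located in \cite{KY}, and non-asymptotic deviation bounds for low rank deformations are given in \cite{Pen}. Large deviation principles at speed $N$ for extreme eigenvalues are proved in \cite{Mai,BGM,McK,BG}. Small deviations of undeformed Wigner matrices are treated in \cite{EX}, and fluctuations at regular internal edges in \cite{AEKS}. A necessary and sufficient condition calls for a single estimate that remains valid between these regimes, and also when the spectral gap is about to close.

Section~\ref{sec:setup} introduces the model and states the results. Section~\ref{sec:wigner} carries one of them over to non-Gaussian noise, and Section~\ref{sec:disc} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

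\section{Set-up and main results}\label{sec:setup}

\subsection{The spiked Wigner model}
Let $G$ be an $N\times N$ GOE matrix, $N\ge3$. Thus $G$ is symmetric, and the $G_{ij}$, $i\le j$, are independent centred Gaussians of variance $(1+\delta_{ij})/N$. We observe $X=A+\sigma G$, where $A$ is deterministic and positive semi-definite of rank $k$. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_N$, and those of $X$ are $\ell_1\ge\dots\ge\ell_N$. We put $\lambda_0=\ell_0=\infty$ and $\lambda_{N+1}=\ell_{N+1}=-\infty$. All parameters may depend on $N$. By scaling, \emph{we take the true value of $\sigma$ to be $1$}, whether or not the statistician knows it.

Write $\kappa=k/N$ and $\psi(w)=w+1/w$. For $\gamma\ge2$, let $\lambda_\gamma\ge1$ solve $\psi(\lambda_\gamma)=\sqrt{2\gamma}$. This is the threshold of \cite{Muk}.

\subsection{Random matrix theoretic results}
For $\tau\in\bR$, set
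\[
\Psi_\tau(w)=\frac N2(w-\tau)^2+\sum_{i=1}^N\log|w-\lambda_i|,
\qquad
F(w)=w+\frac1N\sum_{i=1}^N\frac1{w-\lambda_i},
\]
so that $\Psi_\tau'=N(F-\tau)$. The function $F$ is familiar from the description of free convolution with the semi-circle law \cite{Bia}.

\begin{definition}[Depth]\label{def:depth}
For $0\le k\le N$, let
\[
Y_k(\tau)=\frac12\sup\Big\{\min\{\Psi_\tau(v),\Psi_\tau(v')\}-\Psi_\tau(w):\ \lambda_{k+1}<v\le w\le v'<\lambda_k\Big\},
\]
with $Y_k(\tau)=0$ if $\lambda_{k+1}=\lambda_k$.
\end{definition}

The depth is easy to compute. It vanishes unless $F$ crosses the level $\tau$ upwards at some $w_0\in(\lambda_{k+1},\lambda_k)$. In that case, let $w_-<w_0<w_+$ be the solutions of $F=\tau$ in this interval. Then
\begin{equation}\label{eq:areas}
Y_k(\tau)=\frac N2\min\bigg\{\int_{w_-}^{w_0}(\tau-F),\ \int_{w_0}^{w_+}(F-\tau)\bigg\}.
\end{equation}
On an unbounded side of the interval there is no further solution, and the corresponding area is infinite. These facts are checked in Section~\ref{sec:well}.

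\begin{proposition}\label{prop:gap}
There are absolute constants $c,C>0$ such that, for every $N\ge3$, every real symmetric $A$, every $0\le k\le N$ and every $\tau\in\bR$, the eigenvalues of $A+G$ satisfy
\[
c\,(1+Y_k(\tau))^{-5}e^{-Y_k(\tau)}\le\bP\big(\tau\notin(\ell_{k+1},\ell_k)\big)\le Ce^{-Y_k(\tau)}.
\]
\end{proposition}

\subsection{The scores \texorpdfstring{$\gaic$}{AIC}}
The $j$-th candidate model has a positive semi-definite signal of rank $j$, described by $d_j=Nj-j(j-1)/2$ parameters. With $x^+=\max\{x,0\}$, its residual sum of squares is
\[
S_j=\min\{\|X-A'\|_F^2:A'\succeq0,\ \operatorname{rank}A'\le j\}=\|X\|_F^2-\sum_{i\le j}(\ell_i^+)^2 .
\]
Up to terms free of $j$, the scores derived in \cite{Muk} are
\[
\gaic_j=\begin{cases}\frac N2S_j+\gamma d_j&\text{for known }\sigma,\\[2pt]
\frac{N(N+1)}2\log S_j+\gamma d_j&\text{for unknown }\sigma.\end{cases}
\]
Let $\hat k_\gamma$ be the smallest minimiser over $0\le j<q$. It is \emph{weakly consistent} if $\bP(\hat k_\gamma=k)\to1$. It is \emph{strongly consistent} if, almost surely, $\hat k_\gamma=k$ for all large $N$.

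Put $\hat\sigma=1$ for known $\sigma$ and $\hat\sigma=\sqrt{S_k/(N+1)}$ for unknown $\sigma$. Define
\begin{equation}\label{eq:D}
\bar\sigma=\bE\hat\sigma,\qquad \tau_*=\bar\sigma\sqrt{2\gamma(1-\kappa)},\qquad D=D_N=Y_k(\tau_*).
\end{equation}
We shall see that $\bar\sigma=1+O((k+1)/N)$, uniformly in the spikes.

\subsection{Results on \texorpdfstring{$\hat k_\gamma$}{the estimator}}

\begin{theorem}\label{thm:main}
For every $\Gamma\ge2$ there are $\eps_0,c,C>0$ such that the following hold whenever $\gamma\in[1/\Gamma,\Gamma]$, $k+2\le q\le N+1$, and $A\succeq0$ has rank $k$.
\begin{enumerate}
\item[(a)] Let $\sigma$ be known. Suppose either that $q\le\eps_0N$, or that $\kappa\le1/2$ and $\gamma\le4(1-\kappa)$. Then
\[
c\,(1+D)^{-5}e^{-D}\le\bP(\hat k_\gamma\ne k)\le Ce^{-D+C\sqrt D}.
\]
\item[(b)] Let $\sigma$ be unknown and $q\le\eps_0N$. Then
\[
c\,e^{-CD}\le\bP(\hat k_\gamma\ne k)\le Ce^{-D+C\sqrt D}.
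\]
\end{enumerate}
Hence, in both cases, $\hat k_\gamma$ is weakly consistent if and only if $D_N\to\infty$. It is strongly consistent if $\liminf D_N/\log N>1$, whatever the joint law of the matrices for different $N$. In case (a), if these matrices are independent and $\limsup D_N/\log N<1$, then almost surely $\hat k_\gamma\ne k$ infinitely often.
\end{theorem}

For AIC, part (a) covers every $k\le N/2$ and a search over all $N+1$ models. In the corollaries below, the hypotheses of Theorem~\ref{thm:main} are assumed for all large $N$, with $\Gamma$ fixed. We begin with bounded $k$, as in \cite{Muk}, but let the spikes and the penalty vary freely.

\begin{corollary}\label{cor:fixed}
Let $k\ge1$ be fixed. For known or unknown $\sigma$, the estimator $\hat k_\gamma$ is weakly consistent if and only if
\[
N^{2/3}(\gamma-2)\to\infty\qquad\text{and}\qquad N(\lambda_k-1)\big((\lambda_k-\lambda_\gamma)^+\big)^2\to\infty .
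\]
\end{corollary}

Next we let $k$ grow. For $\gamma=2+\delta_N$, the relevant quantity is
\[
\Xi_N=\frac{\delta_N}2+\frac1N\sum_{i=1}^k\frac1{\lambda_i-1}.
\]
Each spike thus acts as an extra penalty.

\begin{corollary}\label{cor:growing}
Let $k=o(N)$ and $\liminf\lambda_k>1$.
\begin{enumerate}
\item[(a)] If $\sigma$ is known, $\gamma>2$ is fixed and $\lambda_k\to\lambda\in(\lambda_\gamma,\infty)$, then
\[
-\frac1N\log\bP(\hat k_\gamma\ne k)\to\frac12\min\bigg\{\int_{1/\lambda_\gamma}^{\lambda_\gamma}(\sqrt{2\gamma}-\psi),\ \int_{\lambda_\gamma}^{\lambda}(\psi-\sqrt{2\gamma})\bigg\}.
\]
\item[(b)] If $\sigma$ is known and $\gamma=2+\delta_N$ with $0\le\delta_N\to0$, then $D_N=(\frac23+o(1))N\Xi_N^{3/2}$. Weak consistency is therefore equivalent to $N^{2/3}\Xi_N\to\infty$.
\item[(c)] Let $\gamma=2+c_1(\log N/N)^{2/3}$. If $c_1>18^{1/3}$, then $\hat k_\gamma$ is strongly consistent for known $\sigma$, and also for unknown $\sigma$ when $k=O(N^{1/3})$. If $0\le c_1<18^{1/3}$, $k=O(N^{1/3})$, $\sigma$ is known and the matrices are independent, then it is not strongly consistent.
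\item[(d)] Let $\sigma$ be unknown, let $k\gg N^{1/3}$, and let all spikes equal a fixed $\lambda>1$. Let $\lambda_\circ\approx1.398$ be the root of $2x^3-3x^2+x-1$ in $(1,\infty)$. Then AIC is weakly consistent if $\lambda<\lambda_\circ$, and it is not if $\lambda>\lambda_\circ$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (c) answers the question raised after Theorem~2 of \cite{Muk}. For fixed $k$ and fixed spikes, one could also reach it by combining \cite{EX} and \cite{KY}. In the same setting, the rate in (a) is of the type computed in \cite{Mai,BGM}. In the setting of (d), AIC with known $\sigma$ is consistent for every $\lambda>1$, by (b).
\end{remark}

Finally, for equal spikes we describe the range in which AIC works, from the vicinity of the BBP threshold up to linear rank. Define
\[
\lambda^*(\kappa)=\min_{w>\sqrt{1-\kappa}}\bigg\{w+\frac{\kappa w}{(w-\sqrt{1-\kappa})^2}\bigg\}.
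\]
As $\kappa\to0$, one has $\lambda^*(\kappa)-1\sim(27\kappa/4)^{1/3}$.

\begin{corollary}\label{cor:aic}
Let $\sigma$ be known, $\gamma=2$, $1\le k\le N/2$ and $\lambda_1=\dots=\lambda_k=\lambda$. If $\lambda\le\lambda^*(\kappa)$, then $D=0$, so AIC is inconsistent. If $\lambda-1\ge(1+\eps)(\lambda^*(\kappa)-1)$ for a fixed $\eps>0$, then $D\asymp N(\kappa/(\lambda-1))^{3/2}$. In that case AIC is weakly consistent if and only if $\lambda-1=o(kN^{-1/3})$.
\end{corollary}

\section{Non-Gaussian noise}\label{sec:wigner}
The condition in Corollary~\ref{cor:growing}(b) is not special to Gaussian noise. For bounded spikes, it can be combined with the edge universality theorem of \cite{AEKS}. Let $\mathrm{TW}_1$ denote the GOE Tracy--Widom distribution function.

\begin{proposition}\label{prop:wigner}
Let $X=A+N^{-1/2}W$, where $W$ is symmetric with independent centred entries on and above the diagonal. Suppose that the off-diagonal entries have a fixed law of variance $1$, the diagonal entries have a fixed law of variance $2$, and all moments are finite. Let $\sigma$ be known, $k+2\le q=o(N)$ and $0\le\delta_N\to0$, and let the spikes lie in a fixed compact subset of $(1,\infty)$. Then
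\[
\bP(\hat k_{2+\delta_N}=k)=\mathrm{TW}_1(N^{2/3}\Xi_N)+o(1).
\]
In particular, AIC is weakly consistent if and only if $k\gg N^{1/3}$.
\end{proposition}

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:main} reduces the consistency of AIC-type criteria under GOE noise to the computation of the two areas in \eqref{eq:areas}. We do not expect its exponent to be universal for all signals, because outlier fluctuations can depend on the law of the entries \cite{CDF}. Its extension to non-Gaussian noise beyond Proposition~\ref{prop:wigner} is open. For unknown $\sigma$, our lower bound has the right order in the exponent but not the sharp constant. A data-driven choice of $\gamma$, also asked for in \cite{Muk}, is not treated here. Formula \eqref{eq:areas} suggests aiming for the value at which the two areas are equal.

\appendix
\section{Proofs}\label{sec:proofs}
Sections~\ref{sec:well}--\ref{sec:lower} prove Proposition~\ref{prop:gap}. We add the noise gradually and follow the depth computed from the current matrix and the noise still to come. This is related to the method of characteristics for Dyson Brownian motion (see, e.g., \cite{AH}). The remaining sections prove the statistical results.

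\subsection{The shape of the well}\label{sec:well}
Let $B_t$ be symmetric matrix Brownian motion with entry variances $(1+\delta_{ij})t$, so that $B_{1/N}$ has the law of $G$. For symmetric $M,M'$,
\begin{equation}\label{eq:ito}
\tr(M\,dB)\tr(M'dB)=2\tr(MM')\,dt,\qquad dB\,M\,dB=(M+I\tr M)\,dt.
\end{equation}
The Cauchy--Schwarz inequality, applied to the likelihood ratio of a Gaussian shift, gives for every Borel set $\mathcal E$
\begin{equation}\label{eq:shift}
\bP(B_s\in\mathcal E)\ge\bP(B_s+M\in\mathcal E)^2\exp\big(-\|M\|_F^2/(2s)\big).
\end{equation}

Fix $k$, a time $T>0$ and a symmetric $X_0$, and put $X_t=X_0+B_t$ and $s=T-t$. Call the event $\{\ell_{k+1}(X_T)<0<\ell_k(X_T)\}$ \emph{success}, and its complement \emph{failure}. A \emph{state} is a pair $(s,X)$ with $s>0$. If $X$ has eigenvalues $x_1\ge\dots\ge x_N$, let
\[
\mathcal I=(x_{k+1},x_k),\qquad\Psi(w)=\frac{w^2}{2s}+\log|\det(w-X)|,
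\]
and let $Y$ be the depth of $\Psi$ on $\mathcal I$, as in Definition~\ref{def:depth}. We write $Y(t)$ for the depth of $(T-t,X_t)$. Proposition~\ref{prop:gap} concerns the case $T=1/N$, $X_0=A-\tau I$.

The function $\Psi''=1/s-\sum_i(w-x_i)^{-2}$ is strictly concave on $\mathcal I$. So if $Y>0$, then $\Psi'$ has exactly one zero $w_0$ with $a:=\Psi''(w_0)>0$. Since $\Psi\to-\infty$ at a finite endpoint of $\mathcal I$, there is exactly one more zero $w_\pm=w_0\pm\Delta_\pm$ on each bounded side. Put $Y_\pm=\frac12(\Psi(w_\pm)-\Psi(w_0))$. On an unbounded side $\Psi''$ stays positive, and we put $\Delta_\pm=Y_\pm=\infty$. Then $Y=\min\{Y_-,Y_+\}$, which is \eqref{eq:areas}. The map $(X,k)\mapsto(-X,N-k)$ exchanges the two sides. Set
\[
R=(w_0-X)^{-1},\quad m_j=\tr R^j,\quad\Delta=\min\{\Delta_-,\Delta_+\},\quad J=a\Delta^2,
\]
and let $r_i$ be the eigenvalues of $R$. Note that $m_1=-w_0/s$, $a=1/s-m_2$ and $\|R\|<1/\Delta$.

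\begin{lemma}\label{lem:well}
If $Y>0$, then $|m_j|\le a\Delta^{2-j}$ for $j\ge3$, and
\[
Y_\pm\ge\frac{a\Delta_\pm^2}{12},\qquad\frac J{12}\le Y\le\frac{5J}{12},\qquad\Psi(w_0\pm\Delta/2)-\Psi(w_0)\ge\frac J{12}.
\]
\end{lemma}

\begin{proof}
For $w_0+y\in\mathcal I$, all $1+yr_i$ are positive and $\Psi'(w_0+y)=yh(y)$, where
\begin{equation}\label{eq:h}
h(y)=\frac1s-\sum_i\frac{r_i^2}{1+yr_i}=a+ym_3-y^2\sum_i\frac{r_i^4}{1+yr_i}.
\end{equation}
The function $h$ is concave, is positive on $(-\Delta_-,\Delta_+)$, and vanishes at the finite endpoints of this interval. The two inequalities $h(\pm\Delta)\ge0$ give $|m_3|\le a/\Delta$, and their sum gives $m_4\le a/\Delta^2$. The bound on $\|R\|$ then handles $j>4$.

By concavity, $h(\pm y)\ge a(1-y/\Delta_\pm)$ for $0\le y<\Delta_\pm$. By \eqref{eq:h}, $h(y)\le a(1+|y|/\Delta)$. Integrating these bounds against $|y|$ gives the remaining claims.
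\end{proof}

The depth is a continuous function of the state. Indeed, when $x_k>x_{k+1}$, the critical points of $\Psi$ stay in a compact subset of $\mathcal I$ under small perturbations, so the supremum can be taken over a compact set. When the gap closes, $Y\le J\le(x_k-x_{k+1})^2/s\to0$. On $\{Y>0\}$ the critical points are non-degenerate, and hence smooth in the state.

Let $\zeta_K=\inf\{t<T:Y(t)\le K\}$, with $\inf\emptyset=T$. Almost surely, for $K>0$,
\begin{equation}\label{eq:end}
\zeta_K=T\ \Longrightarrow\ \text{success}\ \Longrightarrow\ Y(t)\to\infty\text{ as }t\uparrow T.
\end{equation}
For the first implication, note that $w_0\in\mathcal I$, that $|w_0|=s|m_1|\le s\sqrt{Nm_2}\le\sqrt{Ns}\to0$, and that $X_T$ is almost surely invertible. For the second, use the triple $(-\eps,0,\eps)$ with small $\eps$ in the definition of the depth.

Let $w_*$ be one of $w_0,w_\pm$, and let $R_*=(w_*-X)^{-1}$. At fixed $w$, with $R(w)=(w-X)^{-1}$, the rules \eqref{eq:ito} show that $\Psi(w)$ has drift
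\[
\frac{w^2}{2s^2}-\frac12(\tr R(w))^2-\frac12\tr R(w)^2 .
\]
The first two terms cancel at a critical point. The Hessian in $X$ of the critical value $\Psi(w_*)$ has the additional term $-R_*^2\otimes R_*^2/\Psi''(w_*)$. Therefore
\begin{equation}\label{eq:crit}
d\Psi(w_*)=-\tr(R_*\,dB)-\Big(\frac12\tr R_*^2+\frac{\tr R_*^4}{\Psi''(w_*)}\Big)dt .
\end{equation}

\subsection{The upper bound in Proposition~\ref{prop:gap}}
Let $\xi$ be a standard Gaussian vector in $\bR^N$.

\begin{lemma}\label{lem:density}
For invertible symmetric $M$, the density of $\xi^\top M\xi$ at its mean is at least $c(\tr M^2)^{-1/2}$, with $c>0$ absolute.
\end{lemma}

\begin{proof}
The density is continuous because $N\ge3$. Gamma laws are self-decomposable, and this class is closed under real scaling and convolution. All self-decomposable laws on $\bR$ are unimodal \cite{Yam}.

The standardised variable $Z$ satisfies $\bE Z^4\le15$. By H\"older's inequality, $\bE(\pm Z)^+=\frac12\bE|Z|\ge60^{-1/2}$, so $\bP(\pm Z>0)\ge1/60$. By Chebyshev's inequality, each of $[-11,0]$ and $[0,11]$ has probability at least $1/120$. By unimodality, the density of $Z$ at $0$ dominates its values on one of these two intervals. It is therefore at least $1/1320$.
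\end{proof}

\begin{lemma}\label{lem:hit}
There is an absolute constant $C_1$ such that $\bP(\zeta_K<T)\le C_1e^{2K-Y(0)}$ for all $K>0$.
\end{lemma}

By \eqref{eq:end}, the case $K=1$ gives the upper bound in Proposition~\ref{prop:gap}.

\begin{proof}
We may assume $Y(0)>K$. By symmetry, it suffices to treat $k<N$ and the event
\[
\mathcal E=\{\zeta_K<T,\ Y_-(\zeta_K)=K\}.
\]
We construct a non-negative supermartingale that starts below $e^{-Y(0)}$ and reaches $ce^{-2K}$ on $\mathcal E$.

\emph{Step 1: a positive eigenfunction.} For $\operatorname{Re}z\in\mathcal I$ and $\theta\in\bR$, define, with principal roots,
\[
\phi(z)=\prod_{i\le k}(x_i-z)^{-1/2}\prod_{i>k}(z-x_i)^{-1/2},\qquad
H(\theta)=\frac1{4\pi\mathrm i}\int_{w+\mathrm i\bR}e^{\theta z/2}\phi(z)\,dz .
\]
The integral does not depend on $w\in\mathcal I$. It converges absolutely, as do its derivatives in $X$, since $N\ge3$. It is an analogue, for an interior gap, of the spherical integral used for tilting in \cite{GH,McK}.

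Let $p_w$ be the density of $Q_w=\xi^\top R(w)\xi$. Since $\phi(w+\mathrm iy)=\phi(w)\bE_\xi e^{-\mathrm iyQ_w/2}$, Fourier inversion gives
\begin{equation}\label{eq:H}
H(\theta)=e^{\theta w/2}\phi(w)p_w(\theta),\qquad w\in\mathcal I .
\end{equation}
We have $\nabla_X\phi=\frac12R(z)\phi$. By \eqref{eq:ito}, the generator of $X_t$ maps $\phi$ to
\[
\Big(\frac14(\tr R(z))^2+\frac12\tr R(z)^2\Big)\phi=\phi''(z),
\]
an instance of the dualities in \cite{Des}. Integrating by parts twice, we see that it maps $H(\theta)$ to $\theta^2H(\theta)/4$. So $e^{s\theta^2/4}H(\theta)$ is a local martingale.

\emph{Step 2: normalisation.} Write $Q=Q_{w_0}$ and $p=p_{w_0}$, and let $U=e^{\Psi(w_0)/2}$. By \eqref{eq:crit},
\[
dU=-U\Big(\frac12\tr(R\,dB)+\frac{m_4}{2a}\,dt\Big).
\]
Using \eqref{eq:H} and $w_0=-sm_1$, define
\[
V(\theta)=s^{-1/2}Ue^{s\theta^2/4}H(\theta)=s^{-1/2}e^{s(\theta-m_1)^2/4}p(\theta).
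\]
The covariation of $U$ and $H$ is $-U\tr(R\,\nabla_XH)\,dt$. To compute it, let $\Sigma(\theta)=\int_\theta^\infty(\theta'-m_1)p(\theta')\,d\theta'$. For $z=w_0+y$ with $y\neq0$ imaginary, the resolvent identity and an integration by parts give
\begin{align*}
\frac12\tr(RR(z))\phi(z)&=\frac{m_1\phi(z)+2\phi'(z)}{2y}
=-\frac{\phi(w_0)}{2y}\bE_\xi\big[(Q-m_1)e^{-yQ/2}\big]\\
&=\frac{\phi(w_0)}4\int_\bR e^{-y\theta/2}\Sigma(\theta)\,d\theta .
\end{align*}
By inversion, $\tr(R\,\nabla_XH)=\frac14e^{\theta w_0/2}\phi(w_0)\Sigma(\theta)$. Hence, for fixed $\theta$ and while $\theta\ge m_1$, the drift of $V(\theta)$ is
\begin{equation}\label{eq:Vdrift}
-\frac{m_4}{2a}V(\theta)-\frac1{2s}\int\big(V(\theta')-V(\theta)\big)\Pi(\theta,d\theta'),
\end{equation}
where $\Pi$ is the state-dependent probability kernel
\[
\Pi(\theta,d\theta')=\frac s2(\theta'-m_1)\,e^{-s[(\theta'-m_1)^2-(\theta-m_1)^2]/4}\,\mathbf 1_{\theta'>\theta}\,d\theta' .
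\]

Using additional independent randomness, let $\vartheta_t$ be a piecewise constant process that starts above $m_1(0)$ and jumps at rate $1/(2s)$ according to $\Pi$. It has finitely many jumps on compact subsets of $[0,T)$. Stop it at
\[
\zeta'=\zeta_K\wedge\inf\{t:\vartheta_t\le m_1(t)\}.
\]
The compensator of the jumps cancels the integral in \eqref{eq:Vdrift}. So $V_{t\wedge\zeta'}(\vartheta_{t\wedge\zeta'})$, $t<T$, is a non-negative local supermartingale, and therefore a supermartingale.

\emph{Step 3: the initial value.} We have
\[
\int_\bR V(m_1+x)\,\sqrt s\,e^{-s(x-\Delta_-/s)^2/4}\,dx
=e^{-\Delta_-^2/(4s)}\,\bE_\xi e^{\Delta_-(Q-m_1)/2}=e^{-Y_-}.
\]
The Gaussian weight gives mass at least $\sqrt\pi$ to $\{x>0\}$. So we can choose $\vartheta_0>m_1(0)$ with $V_0(\vartheta_0)\le e^{-Y(0)}$.

\emph{Step 4: the final value.} The jumps of $\vartheta$ are upward. So on $\mathcal E$, at time $\zeta'$, either $\vartheta=m_1$, or $\vartheta>m_1$ and $Y_-=K$. In the first case Lemma~\ref{lem:density} gives $V(\vartheta)\ge c(sm_2)^{-1/2}\ge c$. It remains to show that $Y_-=K$ implies $V(\theta)\ge ce^{-2K}$ for all $\theta\ge m_1$.

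Let $\omega=\omega(\theta)\in(x_{k+1},w_0]$ solve $\tr R(\omega)=\theta$, and put
\[
v(\theta)=\tr R(\omega)^2,\qquad
\Lambda(\theta)=\frac{s\theta^2}2+\theta\omega-\log|\det(\omega-X)|+\Psi(w_0).
\]
By \eqref{eq:H} with $w=\omega$ and Lemma~\ref{lem:density},
\[
V(\theta)\ge cM^{-1}e^{\Lambda(\theta)/2},\qquad M:=\sqrt{sv(\theta)}.
\]
Since $\omega'=-1/v$, we have $\Lambda'=s\Psi'(\omega)$ and $\Lambda''=s-1/v$, and also $|(\sqrt v)'|=|\tr R(\omega)^3|/v^{3/2}\le1$. Thus $\Lambda$ decreases from $\Lambda(m_1)=0$ to the value $-2K$, attained when $\omega=w_-$, and increases afterwards. This settles the case $M\le4$.

If $M>4$, let $l=M/(2\sqrt s)$. As $sv(m_1)<1$ and $\sqrt v$ is $1$-Lipschitz, the interval $[\theta-l,\theta]$ lies to the right of $m_1$. On it $sv\ge4$, so $\Lambda''\ge3s/4$. Hence
\[
\frac{3M^2}{64}\le\Lambda(\theta)+\Lambda(\theta-l)-2\Lambda(\theta-l/2)\le2\Lambda(\theta)^++4K\le2\Lambda(\theta)+8K .
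\]
So $V(\theta)\ge cM^{-1}e^{3M^2/256-2K}\ge c'e^{-2K}$. The maximal inequality for non-negative supermartingales now gives $\bP(\mathcal E)\le Ce^{2K-Y(0)}$.
\end{proof}

\subsection{The lower bound in Proposition~\ref{prop:gap}}\label{sec:lower}
When $\Delta_-<\infty$, put $R_-=R(w_-)$ and $g=\tr(R_--R)^2$. Put also $\chi=sa\in(0,1)$.

\begin{lemma}\label{lem:drift}
While $J\ge10$, the process $Y_-$ has quadratic variation $\frac g2\,dt$ and drift at most $\frac g4(1+10/J)$. The drift of $\chi$ is at least $a(1-2\chi)$.
\end{lemma}

\begin{proof}
Let $b=-\Psi''(w_-)=\tr R_-^2-1/s$. The equation $h(-\Delta_-)=0$ says that $\tr(R_-R)=1/s$. Hence $b=g+a$. By \eqref{eq:crit},
\[
dY_-=-\frac12\tr\big((R_--R)\,dB\big)+\Big(-\frac g4-\frac a2+\frac{\tr R_-^4}{2b}+\frac{m_4}{2a}\Big)dt .
\]
Expand $R_-=(R_--R)+R$ and use Lemma~\ref{lem:well}. This gives
\[
\tr R_-^4\le g^2+\frac{4g^{3/2}}\Delta+\frac{6g+4\sqrt{ga}+a}{\Delta^2}\le(g+a)\Big(g+\frac{5g+3a}J\Big).
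\]
In the last step we used $\Delta^{-2}=a/J$, $4g^{3/2}/\Delta\le ga+4g^2/J$ and $2\sqrt{ga}\le g+a$. Since $m_4/a\le a/J$, the drift of $Y_-$ is at most $\frac g4(1+10/J)-\frac a2(1-4/J)$.

For the second claim, implicit differentiation shows that the martingale part of $dw_0$ is $-\tr(R^2dB)/a$. Its quadratic variation is $\nu\,dt$, with $\nu=2m_4/a^2\le1/5$. With $dZ=dB-I\,dw_0$, we have
\begin{gather*}
dR=R\,dZ\,R+R\,dZ\,R\,dZ\,R,\\
\tr(R^i\,dZ\,R^j\,dZ)=\big(m_im_j+(1+\nu)m_{i+j}+4m_{i+j+2}/a\big)dt .
\end{gather*}
Comparing drifts in $m_1=-w_0/s$ shows that $w_0$ has drift $m_1+\alpha$, where $a\alpha=-(1+\nu)m_3-4m_5/a$. By Lemma~\ref{lem:well}, $|\alpha|\le1.6/\Delta$. The drift of $m_2$ is then
\[
m_2^2-2\alpha m_3+3(1+\nu)m_4+12m_6/a\le m_2^2+8a/\Delta^2\le m_2^2+a^2 .
\]
So $\chi=1-sm_2$ has drift at least $m_2-sm_2^2-sa^2=a(1-2\chi)$.
\end{proof}

\begin{lemma}\label{lem:base}
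There are absolute constants $K\ge5$ and $c_0\in(0,1)$ such that failure has probability at least $c_0$ from any state with $Y=K$.
\end{lemma}

\begin{proof}
We first show that, for a large absolute $K_0\ge5$ and any state with $Y\ge K_0$,
\begin{equation}\label{eq:reflect}
\bP(\text{failure})\ge\tfrac14\exp(-24Y/\chi^3).
\end{equation}
Let $d=1/\|R\|>\Delta$. Form $\tilde X$ by reflecting, through $w_0$, one eigenvalue of $X$ nearest to $w_0$. Then $w_0$ lies in a gap of $\tilde X$ with index $k'\in\{k-1,k+1\}$. The increments $\Psi(w_0\pm\Delta/2)-\Psi(w_0)$ change by at most $\log3$. By Lemma~\ref{lem:well}, the depth of $(s,\tilde X)$ in gap $k'$ is at least $\frac12(K_0/6-\log3)$. By the upper bound already proved, $\tilde X+B_s$ has exactly $k'$ positive eigenvalues with probability at least $1/2$, if $K_0$ is large. As $\|\tilde X-X\|_F=2d$, inequality \eqref{eq:shift} gives $\bP(\text{failure})\ge\frac14e^{-2d^2/s}$.

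One of $h(\pm\Delta)$ vanishes, so $1/s\le m_2/(1-\Delta/d)$. This means $d\le\Delta/\chi$. Hence $d^2/s\le J/\chi^3\le12Y/\chi^3$, and \eqref{eq:reflect} follows.

Now fix $K>K_0$ with $C_1e^{2K_0-K}\le1/4$. Start from a state with $Y=K$, say with $Y_-=K$. Let $\eps\le1/4$ be an absolute constant to be chosen. By \eqref{eq:reflect} we may assume $\chi(0)<\eps$. Let $\zeta''$ be the first time at which $\chi=\eps$, or $Y=K_0$, or $Y_-=K+1$. By \eqref{eq:end}, $\zeta''<T$ almost surely. Up to this time $J\ge10$, so Lemma~\ref{lem:drift} and optional stopping give
\begin{equation}\label{eq:clock}
\bE\int_0^{\zeta''}a\,dt\le2\eps .
\end{equation}

We claim that $g\le Ca$ up to time $\zeta''$, with $C$ depending only on $K$. Indeed, $a\Delta_-^2\le12(K+1)$, and hence $\Delta_-\le C\Delta$. By \eqref{eq:h},
\[
\Delta_-^2\sum_i\frac{r_i^4}{1-\Delta_-r_i}=a-\Delta_-m_3\le Ca .
\]
If $\Delta_-r_i\ge1/2$, the $i$-th term alone gives $(1-\Delta_-r_i)^{-1}\le16Ca\Delta_-^2\le C'$. Otherwise $(1-\Delta_-r_i)^{-1}\le2$. Since $g=\Delta_-^2\sum_ir_i^4(1-\Delta_-r_i)^{-2}$, the claim follows.

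Thus both the drift of $Y_-$ and the rate of its quadratic variation are at most $Ca$. By \eqref{eq:clock} and the inequalities of Markov and Chebyshev, $\bP(Y_-(\zeta'')=K+1)\le C\eps$. Choose $\eps$ so that this is at most $1/4$. By Lemma~\ref{lem:hit}, also $\bP(Y(\zeta'')=K_0)\le1/4$. So with probability at least $1/2$ we reach a state with $\chi=\eps$ and $K_0\le Y\le K+1$. The strong Markov property and \eqref{eq:reflect} finish the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:gap}]
Take $K$ and $c_0$ from Lemma~\ref{lem:base}. Suppose first that $Y(0)\le K$. On success, $Y(t)$ equals $K$ at some time before $T$, by \eqref{eq:end} and continuity. The strong Markov property gives $\bP(\text{failure})\ge c_0\bP(\text{success})$. Hence $\bP(\text{failure})\ge c_0/2$.

Suppose now that $Y(0)>K$. The decreasing function $f(y)=\int_y^\infty x^{-5}e^{-x}dx$ satisfies $f''=-(1+5/y)f'$. Since $J\ge2Y$, Lemma~\ref{lem:drift} shows that $f(Y_-)$ has non-negative drift whenever $Y_-=Y\ge K$. The same holds for $f(Y_+)$ by symmetry. By Tanaka's formula, $f(Y)=\max\{f(Y_-),f(Y_+)\}$, stopped at $\zeta_K$, is a bounded submartingale. Letting $t\uparrow T$ and using \eqref{eq:end}, we get $f(Y(0))\le f(K)\bP(\zeta_K<T)$. Therefore
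\[
\bP(\text{failure})\ge c_0f(Y(0))/f(K)\ge c\,(1+Y(0))^{-5}e^{-Y(0)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
From now on $A\succeq0$ has rank $k\le N/2$, and constants may depend on $\Gamma$. Proposition~\ref{prop:gap} controls the comparison of model $k$ with its two neighbours. The next two lemmas allow us to compare it with all the other models.

\begin{lemma}\label{lem:lip}
On any fixed bounded interval of $\tau$, we have $Y_k(\tau)\le CN$, and $Y_k^{3/4}$ is $CN^{3/4}$-Lipschitz.
\end{lemma}

\begin{proof}
Suppose $Y=Y_k(\tau)>0$. We use the notation of Section~\ref{sec:well} with $s=1/N$, but do not shift by $\tau$. Then $|w_0-\tau|\le\sqrt{Ns}=1$, so $\Delta<w_0\le C$ and $Y\le N\Delta^2\le CN$.

The zero eigenvalues of $A$ give $m_4\ge(N-k)w_0^{-4}\ge cN$. Also $m_4\Delta^4\le J\le12Y$. Hence $\Delta\le C(Y/N)^{1/4}$. Differentiating the critical values gives $|\partial_\tau Y_\pm|=N\Delta_\pm/2$. On a side where $Y_\pm=Y$, Lemma~\ref{lem:well} gives $\Delta_\pm\le\sqrt5\Delta$. So $|\partial_\tau Y|\le CN^{3/4}Y^{1/4}$ almost everywhere on $\{Y>0\}$. Since $Y$ is continuous, the claim follows.
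\end{proof}

\begin{lemma}\label{lem:spacing}
For each $L\ge3$ there are $\eps_L,c,C>0$ with the following property. Suppose that $q\le\eps_LN$, or that $L=3$ and $q\le N+1$. Then for $1\le u\le N^{2/3}$, with probability at least $1-CN^3e^{-cu^2}$,
\[
\ell_i-\ell_j\ge\frac{L(j-i)-Cu}N\qquad\text{for all }1\le i<j<q .
\]
\end{lemma}

\begin{proof}
\emph{Reduction to $A=0$.} We use the monotonicity of the gaps of Dyson Brownian motion, which appears in \cite{MV}, and recall the argument. From distinct initial values, the eigenvalues of $X_0+B_t$ have the law of the unique strong solution of
\[
dx_i=\sqrt2\,db_i+\sum_{j\ne i}\frac{dt}{x_i-x_j},
\]
and this solution has no collisions \cite[Section~4.3]{AGZ}. Let $x$ and $y$ be two solutions with the same Brownian motions $b_i$. Suppose that every gap of $x$ is initially strictly larger than the corresponding gap of $y$.

Consider the first time at which $x_i-x_{i+1}=y_i-y_{i+1}=\delta$ for some $i$. Not all gaps can agree at that time, because $x-y$ solves a linear differential equation of which the constant vectors are solutions. So the derivative of the difference of the two $i$-th gaps,
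\[
\delta\sum_{j\ne i,i+1}\Big(\frac1{(y_i-y_j)(y_{i+1}-y_j)}-\frac1{(x_i-x_j)(x_{i+1}-x_j)}\Big),
\]
is strictly positive. This is impossible at a first zero. Now take $y_i(0)=-\eps i$ and $x_i(0)=\lambda_i-2\eps i$, and let $\eps\to0$. We obtain a coupling in which every gap of $A+G$ is at least the corresponding gap of a GOE matrix.

\emph{The case $A=0$.} We use the moment argument of \cite{BMP}. We may assume that $u$ and $N$ are large. Let $z=E+\mathrm i\eta$ with $\eta=u/N$, and put
\[
\mathcal G=(G-z)^{-1},\qquad m=N^{-1}\tr\mathcal G,\qquad P=m^2+zm+1 .
\]
For $f=P^{n-1}\bar P^{n}$, Gaussian integration by parts gives
\[
\bE[Pf]=N^{-2}\,\bE\big[-f\tr\mathcal G^2+2\tr(\mathcal G\,\nabla f)\big].
\]
We have $\nabla P=-(2m+z)\mathcal G^2/N$ and $\tr|\mathcal G|^2=N\im m/\eta$. Since $\im m\le\min\{|m|,|m+z|\}$, we also have $\im m\le1+|P|$ and $|2m+z|\im m\le2(1+|P|)$. So the $L^{2n}$ norm $y$ of $P$ satisfies
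\[
y^2\le(1+y)(y/u+8n/u^2).
\]
Fix a small $\eps>0$. Taking $n$ to be a small multiple of $u^2$ gives $\bP(|P|>\eps^2)\le Ce^{-cu^2}$, uniformly in $E$.

Let $m_{\rm sc}$ be the Stieltjes transform of the semi-circle law. Then $P=(m-m_{\rm sc})(m-1/m_{\rm sc})$ and $\im(1/m_{\rm sc})<0$. So $|P|\le\eps^2$ implies $\im m\le\im m_{\rm sc}+\eps$. Both $m$ and $m_{\rm sc}$ are $N^2$-Lipschitz in $E$, and $\bP(\|G\|>N)\le Ce^{-cN^2}$. A union bound over a grid in $[-2N,2N]$ shows that, with the stated probability, $\im m\le\im m_{\rm sc}+2\eps$ for all $E\in\bR$. Integrating over $[\ell_j-\eta/\eps,\ell_i+\eta/\eps]$, we get
\[
(\pi-2\eps)\frac{j-i}N\le\Big(\ell_i-\ell_j+\frac{2\eta}\eps\Big)\Big(2\eps+\sup_{E\ge\ell_j-\eta/\eps}\im m_{\rm sc}\Big).
\]
As $\im m_{\rm sc}\le1$, this proves the case $L=3$.

For general $L$, take $\eps$ small in terms of $L$, and then $\eps_L$ small. The empirical spectral measure of $G$ leaves a fixed weak neighbourhood of the semi-circle law with probability at most $Ce^{-cN^2}$ \cite[Theorem~2.6.1]{AGZ}. Outside such an event, $\ell_j\ge2-\eps^3$ for all $j\le\eps_LN$. The supremum above is then at most $\eps$, and the claim follows.
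\end{proof}

We also need two facts about $\hat\sigma$ for unknown $\sigma$. First, $\sqrt{S_k}$ is the distance from $X$ to a fixed set, so it is $1$-Lipschitz in the Frobenius norm. Gaussian concentration gives
\begin{equation}\label{eq:sigma}
\bP(|\hat\sigma-\bar\sigma|>u/N)\le2e^{-u^2/4},\qquad\operatorname{Var}\hat\sigma\le2/N^2 .
\end{equation}
Second, $\|G\|_F^2-2k\|G\|^2\le S_k\le\|G\|_F^2$. The upper bound comes from $A'=A$. The lower bound is the Eckart--Young theorem, as $A-A'$ has rank at most $2k$. Since $\bE\|G\|_F^2=N+1$, we obtain
\begin{equation}\label{eq:barsigma}
1-C(k+1)/N\le\bar\sigma\le1 .
\end{equation}
Put $\hat\tau=\hat\sigma\sqrt{2\gamma(1-\kappa)}$. For known $\sigma$, this is $\tau_*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Comparing scores.} For known $\sigma$,
\begin{equation}\label{eq:incr}
\gaic_j-\gaic_{j-1}=\frac N2\big(\tau_j^2-(\ell_j^+)^2\big),\qquad\tau_j=\sqrt{2\gamma(N-j+1)/N}.
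\end{equation}
Here $\tau_{k+1}=\tau_*$, and $|\tau_j-\tau_*|\le L_0|j-k-1|/N$ with $L_0=\sqrt{2\gamma/(1-\kappa)}$.

For unknown $\sigma$, let $j=k\pm n$ with $n\ge1$. Then $|S_j-S_k|$ is a sum of $n$ consecutive terms $(\ell_i^+)^2$. Put
\begin{equation}\label{eq:tj}
t_j=S_k\bigg|1-\exp\Big(-\frac{2\gamma(d_j-d_k)}{N(N+1)}\Big)\bigg|=n\hat\tau^2\big(1+O(n/N)\big).
\end{equation}
For $j>k$, the score at $j$ exceeds the score at $k$ exactly when $|S_j-S_k|<t_j$. For $j<k$, it does so exactly when $|S_j-S_k|>t_j$.

\emph{Upper bounds.} As $D\le CN$, we may assume that $N$ is large. If $q\le\eps_0N$, we use Lemma~\ref{lem:spacing} with a large $L=L(\Gamma)$ and take $\eps_0\le\eps_L$ small. Under the other hypothesis of (a), we use $L=3>\sqrt8\ge L_0$. Let $u=C_2\sqrt{D+\log N}$. If $C_2$ is large, then outside an event of probability $Ce^{-D}$ the conclusion of Lemma~\ref{lem:spacing} holds and $|\hat\sigma-\bar\sigma|\le u/N$.

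Since $uN^{-1/4}\le C(1+D^{1/4})$, Lemma~\ref{lem:lip} gives $Y_k(\tau_*\pm C_3u/N)\ge D-C(1+\sqrt D)$ for any fixed $C_3$. By Proposition~\ref{prop:gap}, outside a further event of probability $Ce^{-D+C\sqrt D}$,
\[
\ell_{k+1}<\tau_*-C_3u/N\qquad\text{and}\qquad\ell_k>\tau_*+C_3u/N .
\]
For large $C_3$, it follows that
\begin{equation}\label{eq:wedge}
\ell_{k+i}<\hat\tau-Li/N\quad(1\le i<q-k),\qquad\ell_{k+1-i}>\hat\tau+Li/N\quad(1\le i\le k).
\end{equation}
For known $\sigma$, \eqref{eq:incr} and \eqref{eq:wedge} show that the scores decrease strictly up to $k$ and increase strictly afterwards.

For unknown $\sigma$ and small $\eps_0$, we have $\hat\sigma\in[1/2,2]$ and $Lq/N\le\hat\tau$. Summing squares in \eqref{eq:wedge} gives
\[
S_k-S_{k+n}\le n\hat\tau^2\Big(1-\frac{Ln}{2\hat\tau N}\Big),\qquad
S_{k-n}-S_k\ge n\hat\tau^2\Big(1+\frac{Ln}{\hat\tau N}\Big).
\]
For large $L$, these corrections dominate the error in \eqref{eq:tj}. So $\hat k_\gamma=k$ in both cases.

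\emph{Lower bound in (a).} By \eqref{eq:incr}, $\hat k_\gamma=k$ implies $\ell_{k+1}\le\tau_*<\ell_k$. Equality has probability zero, so Proposition~\ref{prop:gap} applies.

\emph{Lower bound in (b).} Let $p_*=c(1+D)^{-5}e^{-D}$ be the lower bound of Proposition~\ref{prop:gap}, and now let $u=C_4\sqrt{1+D}\le C\sqrt N$. As $N\ge2/\eps_0$, we may again assume that $N$ is large. For large $C_4$, \eqref{eq:sigma} and Gaussian concentration show that the event
\[
\mathcal R=\big\{|\hat\sigma-\bar\sigma|\le u/N,\ |\tr G|\le u,\ \|G\|_F\le2\sqrt N\big\}
\]
has probability at least $1-p_*/2$. So one of $\mathcal R\cap\{\ell_{k+1}\ge\tau_*\}$ and $\mathcal R\cap\{\ell_k\le\tau_*\}$ has probability at least $p_*/4$. Put $\eta=C_5u/N$ in the first case and $\eta=-C_5u/N$ in the second.

The derivative of $x\mapsto S_k(X+xI)$ is $2N$-Lipschitz. At $x=0$ it equals $2\tr G-2\sum_{i\le k}(\ell_i^+-\lambda_i)$. By the Hoffman--Wielandt inequality, this has modulus at most $2u+4\sqrt{kN}$ on $\mathcal R$. Hence, for small $\eps_0$,
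\[
|\hat\tau(X+\eta I)-\hat\tau(X)|\le C|\eta|\big(u/N+\sqrt{\eps_0}+|\eta|\big)\le|\eta|/2 .
\]
By \eqref{eq:tj}, selecting $k$ requires $\ell_{k+1}\le\hat\tau+C/N$ and $\ell_k\ge\hat\tau-C/N$. For large $C_5$, the matrix $X+\eta I$ violates one of these on the chosen event. By \eqref{eq:shift},
\[
\bP(\hat k_\gamma\ne k)\ge(p_*/4)^2e^{-N^2\eta^2/2}\ge ce^{-CD}.
\]

The statements on consistency follow from these bounds and the two Borel--Cantelli lemmas.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $\tau=\sqrt{2\gamma}$. By \eqref{eq:barsigma}, $\tau_*=\tau+O(1/N)$. So by Lemma~\ref{lem:lip}, $D\to\infty$ if and only if $Y_k(\tau)\to\infty$. On $(0,\lambda_k)$, write
\[
\Psi_\tau(w)=\Phi(w)+\sum_{i\le k}\log\frac{\lambda_i-w}w,\qquad\text{where }\Phi'=N(\psi-\tau).
\]
If $\gamma\le2$, then $\Phi$ is increasing. If $\gamma>2$, put $z=\lambda_\gamma$. Then $\psi(w)-\tau=(w-z)(1-1/(wz))$, and $\Phi$ decreases exactly on $[1/z,z]$. Both $\Phi(1/z)-\Phi(z)$ and $\Phi(1)-\Phi(z)$ are of order $N(\gamma-2)^{3/2}$.

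Suppose the two conditions hold. Use the triple $(1,z,v)$ with $v=z+\frac12\min\{\lambda_k-z,1\}$. The sum of logarithms is decreasing in $w$, and it drops by at most $k\log3$ between $z$ and $v$. Moreover, $\Phi(v)-\Phi(z)\ge cN\min\{1,(\lambda_k-1)(\lambda_k-z)^2\}$. Hence $Y_k(\tau)\to\infty$.

Conversely, suppose $Y_k(\tau)\to\infty$. The sum of logarithms changes by at most $k\log3$ between $w_0$ and $w_0\pm\Delta/2$. So Lemma~\ref{lem:well} gives $\Phi(w_0\pm\Delta/2)-\Phi(w_0)\to\infty$. The left increment forces $\gamma>2$, $w_0>1/z$ and $N(\gamma-2)^{3/2}\to\infty$. The right increment then forces $\lambda_k>z$, and it is at most $\Phi(\lambda_k)-\Phi(z)\le N(\lambda_k-1)(\lambda_k-z)^2$.
\end{proof}

For the remaining proofs, put $\rho=\sqrt{1-\kappa}$ and $\beta(w)=N^{-1}\sum_{i\le k}(\lambda_i-w)^{-1}$. Then
\begin{equation}\label{eq:F}
F(w)=2\rho+\frac{(w-\rho)^2}w-\beta(w).
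\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
We have $F\le\psi$ on $(0,\lambda_k)$. Also $F\to\psi$, together with all derivatives, locally uniformly on $(0,\liminf\lambda_k)$. In the setting of (a), it follows that $(w_-,w_0,w_+)\to(1/\lambda_\gamma,\lambda_\gamma,\lambda)$. Then (a) follows from \eqref{eq:areas}, dominated convergence and Theorem~\ref{thm:main}.

In the other parts $\tau_*\to2$. For a small fixed $\eps$, the function $F$ exceeds $\tau_*+c$ at $1\pm\eps$, is decreasing at $1-\eps$, and is increasing at $1+\eps$. So if $D>0$, then $w_-$ and $w_0$ tend to $1$, and the second area in \eqref{eq:areas} is bounded below. Uniformly in the spikes, $\beta(w)=\beta(1)(1+O(|w-1|))$ near $1$. Since $\int(x-y^2)^+dy=\frac43(x^+)^{3/2}$, formula \eqref{eq:F} yields
\begin{equation}\label{eq:Dasymp}
D=\Big(\frac23+o(1)\Big)N\Big(\big(\tau_*-2\rho+(1+o(1))\beta(1)\big)^+\Big)^{3/2}.
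\end{equation}
For known $\sigma$, we have $\tau_*-2\rho=(\frac12+o(1))\delta_N$. This proves (b).

When $k=O(N^{1/3})$, both $\beta(1)$ and $1-\bar\sigma$ are $O(N^{-2/3})$. Also $\frac23(c_1/2)^{3/2}=1$ exactly when $c_1=18^{1/3}$. So (c) follows from \eqref{eq:Dasymp} and Theorem~\ref{thm:main}.

In (d), $F\to\psi$ locally uniformly on both $(0,\lambda)$ and $(\lambda,\infty)$. Thus $Y_k(\tau)\ge cN$ for fixed $\tau\in(2,\psi(\lambda))$, and $Y_0(\tau)\ge cN$ for fixed $\tau>\psi(\lambda)$. By Proposition~\ref{prop:gap}, both $\ell_1$ and $\ell_k$ tend to $\psi(\lambda)$ in probability. The bound $|\ell_i|\le\lambda+\|G\|$ gives uniform integrability, and so
\[
\bE S_k=k\lambda^2+N+1-k(\psi(\lambda)^2+o(1))=N+1-k(2+\lambda^{-2}+o(1)).
\]
With \eqref{eq:sigma}, this gives
\[
\tau_*-2\rho+\beta(1)=\kappa\Big(\frac1{\lambda-1}-2-\frac1{\lambda^2}+o(1)\Big).
\]
The limit of the bracket is positive for $\lambda<\lambda_\circ$ and negative for $\lambda>\lambda_\circ$. Since $N\kappa^{3/2}\to\infty$, (d) follows from \eqref{eq:Dasymp}.
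\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aic}]
Here $\tau_*=2\rho$, and $F$ is decreasing on $(0,\min\{\rho,\lambda\})$. By \eqref{eq:F}, $F>\tau_*$ somewhere on $(\rho,\lambda)$ if and only if $\lambda>\lambda^*(\kappa)$. This proves the first claim.

Next, $\lambda^*(\kappa)=\rho+\min_{y>0}\{y+\kappa(\rho+y)/y^2\}\ge\rho+3(\kappa\rho/4)^{1/3}\ge1+\kappa^{1/3}$. Together with the choice $y=(2\kappa)^{1/3}$, this gives the asymptotics of $\lambda^*$ stated before the corollary. Under the second hypothesis, it also gives $\lambda-\rho\asymp\lambda-1$. Put
\[
y_1=\sqrt{\kappa/(\lambda-\rho)},\qquad t=y_1/(\lambda-\rho).
\]
Both are bounded, $y_1^3=\kappa t$, and
\[
\frac{F(\rho+y_1v)-\tau_*}{y_1^2}=\frac{v^2}{\rho+y_1v}-\frac1{1-tv}.
\]
Pass to any subsequence along which $\kappa$ and $t$ converge. The limiting function of $v$ equals $-1$ at $0$, and it is positive at some negative $v$ in its domain.

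It is also positive at some $v\in(0,1/\lim t)$. This is clear if $\lim t=0$. If $\lim\kappa=0$, it holds because the hypothesis gives $\lim t^2<4/27$. If both limits are positive, it holds because $\lim\lambda>\lambda^*(\lim\kappa)$. So the first area in \eqref{eq:areas} is of order $y_1^3$, and the second is at least of that order. Hence $D\asymp Ny_1^3$.
\end{proof}

\subsection{Proof for non-Gaussian noise}
We use Corollary~2.9 and Theorem~2.11 of \cite{AEKS}, which in the setting of Proposition~\ref{prop:wigner} say the following. For $\im z>0$, let $M(z)$ be the unique solution with $\im M>0$ of
\[
-M^{-1}=z-A+N^{-1}(I\tr M+M^\top),
\]
and let $\varrho$ be the density with Stieltjes transform $N^{-1}\tr M$. Let $E$ be a right edge of $\operatorname{supp}\varrho$. Suppose that $M$ is bounded in a fixed neighbourhood of $E$, and that $\varrho(E-x)\sim\alpha^{3/2}\sqrt x/\pi$ as $x\downarrow0$, with $\alpha\asymp1$. Then $n=N\int_E^\infty\varrho$ is an integer, and:
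\begin{enumerate}
\item[(i)] $\alpha N^{2/3}(\ell_{n+1}-E)$ converges in law to $\mathrm{TW}_1$;
\item[(ii)] for a point of the gap to the right of $E$ at a fixed positive distance from $\operatorname{supp}\varrho$, exactly $n$ eigenvalues exceed it, with probability tending to one;
\item[(iii)] for each $\eps>0$, with probability tending to one, every eigenvalue whose $\varrho$-quantile lies in a small fixed left neighbourhood of $E$ is within $N^{-2/3+\eps}$ of that quantile.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:wigner}]
Let $g_N$ be the Cauchy transform of the semi-circle law of variance $1/N$, so that $1/g_N(w)=w-g_N(w)/N$. Put $\tilde F(w)=w+N^{-1}\tr g_N(w-A)$. If $\im\omega>0$ and $\tilde F(\omega)=z$, then $M(z)=-g_N(\omega-A)$, by uniqueness.

On a fixed complex disc around $1$, we have $\tilde F=F+O(1/N)\to\psi$. So $\tilde F$ has a simple real critical point $w_c\to1$, with $\tilde F''(w_c)\to2$. Let $E=\tilde F(w_c)$, and let $\omega(z)$ be the branch of the local inverse with values in the upper half-plane. It follows that $M$ is bounded near $E$, and that $\varrho=\im\omega/\pi$ vanishes on a fixed interval to the right of $E$. It also follows that $\varrho(E-x)\asymp\sqrt x$ on a fixed interval to the left, with $\alpha\to1$.

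The equation for $M$ is the same for GOE noise. Comparing (ii) with Proposition~\ref{prop:gap} at a fixed point slightly above $2$ shows that $n=k$. By \eqref{eq:F},
\[
\tau_*-E=(1+o(1))\Xi_N+O(1/N).
\]

Now use \eqref{eq:incr}. With probability tending to one, (ii) gives $\ell_j>\tau_j$ for all $j\le k$. Likewise, (iii) gives $\ell_{k+i}\le E-c(i/N)^{2/3}<\tau_{k+i}$ for $N^{1/6}<i<q-k$, because $q=o(N)$. For $i\le N^{1/6}$, we have $\tau_{k+i}=\tau_*+o(N^{-2/3})$. So, up to $o(1)$, the probability $\bP(\hat k_{2+\delta_N}=k)$ lies between $\bP(\ell_{k+1}<\tau_*-o(N^{-2/3}))$ and $\bP(\ell_{k+1}\le\tau_*)$. The claim follows from (i) and the continuity of $\mathrm{TW}_1$.
\end{proof}

\end{document}
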